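\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,tikz,hyperref}

\numberwithin{equation}{section}
\numberwithin{figure}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pk}{\mathit{pk}}
\newcommand{\dd}{\mathit{dd}}
\newcommand{\wpk}{\mathit{wpk}}
\newcommand{\wdd}{\mathit{wdd}}
\newcommand{\st}{\mathit{st}}
\newcommand{\ngt}{\mathit{neg}}
\newcommand{\cell}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Peak heights modulo $k$ and double descents\\ on noncrossing families of paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burstein proved that the numbers of peaks in the $k$ height classes modulo $k$ and the number of double descents have a symmetric joint distribution on $k$-Dyck paths. We prove this symmetry for noncrossing families of any number of paths, which may be bridges with a prescribed pattern of visits below the axis. For paths with $n$ down-steps, it is the diagonal of an action of $(S_{k+1})^{n-1}$ that keeps track of the positions of peaks and double descents, and the generating polynomials are Schur-positive. We also find all pairs of boundaries between which the symmetry holds, and treat level steps and rational slopes.
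\end{abstract}

\section{Introduction} \label{sec:intro}

Fix an integer $k\ge1$. A \emph{path} is a word in the steps $u=(1,1)$ and $d=(1,-k)$, drawn from the origin, and its \emph{down-size} is its number of down-steps $d$. A path that ends on the horizontal axis is a \emph{bridge}, and a bridge that never goes below the axis is a \emph{$k$-Dyck path}. The middle vertex of a factor $ud$, $du$ or $dd$ is a \emph{peak}, a \emph{valley} or a \emph{double descent}, respectively. For $0\le i\le k-1$, we write $\pk_i(P)$ for the number of peaks of $P$, other than the rightmost one, whose height is $i$ modulo $k$. We write $\dd(P)$ for the number of double descents.

An \emph{$m$-fan} is a sequence $F=(P_1,\dots,P_m)$ of paths with common endpoints, each weakly below the next. The value of a path statistic on a fan is the sum of its values on the $m$ paths. A tuple of statistics is \emph{symmetric} on a finite set if permuting its entries does not change its distribution.

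Burstein \cite[Theorem 2.1]{Bur} proved that $(\pk_0,\dots,\pk_{k-1},\dd)$ is symmetric on the $k$-Dyck paths of any down-size, extending the case $k=1$ treated by Deutsch \cite{Deu}. He noted that the statement fails for bridges and walks, and asked for a natural generalization to such paths. Heuberger, Selkirk and Wagner \cite{HSW} then found symmetry and Schur positivity for a related statistic, the number of down-steps in each height class. Two other papers come closer to ours. For $k=1$, the piecewise-linear Lalanne--Kreweras involution of Hopkins and Joseph \cite{HJ} gives the symmetry of $(\pk_0,\dd)$ on fans of Dyck paths. For a single path, Alexandersson and Jal \cite{AJ} encode the positions of the valleys as a basis of a matroid, and the case of one $k$-Dyck path in our main theorem can be extracted from their comparison of this matroid with a lattice path matroid. We treat all $k$ and all $m$, and we let the paths go below the axis.

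Section \ref{sec:main} contains the main theorem. Its proof replaces the trees used in \cite{Bur} by rectangular semistandard tableaux, and it also yields a determinant for the joint distribution on fans of $k$-Dyck paths.

In Section \ref{sec:ext} we answer Burstein's question for bridges with an arbitrary set of level steps. We then determine exactly which regions between two paths have the symmetry, and exactly how much of it remains for rational Dyck paths.

\section{Main results} \label{sec:main}

Call a bridge of down-size $n\ge1$ \emph{framed} if it has the form $P=u^kWd$. Here $W$ is an arbitrary bridge of down-size $n-1$. Every nonempty $k$-Dyck path is framed. On framed bridges we define the following statistics, each equal to $1$ if the stated condition holds and to $0$ otherwise:
\begin{itemize}
\item $\st_{i,j}$, for $0\le i\le k-1$ and $1\le j\le n-1$: the $(kj+i)$-th up-step is followed by a down-step;
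\item $\st_{k,j}$, for $1\le j\le n-1$: the $j$-th down-step is followed by a down-step;
\item $\ngt_j$, for $1\le j\le n-2$: the path is below the axis after $(k+1)j+k$ steps.
\end{itemize}
The $x$-th up-step ends at height $x$ modulo $k$, and the last up-step ends at the rightmost peak. Hence
\begin{equation} \label{eq:totals}
\pk_i=\sum_{j=1}^{n-1}\st_{i,j}\quad(0\le i\le k-1),\qquad \dd=\sum_{j=1}^{n-1}\st_{k,j}.
\end{equation}

For a vector $g=(g_1,\dots,g_{n-2})$, let $\mathcal B^k_{n,m}(g)$ be the set of $m$-fans $F$ of framed bridges of down-size $n$ with $\ngt_j(F)=g_j$ for all $j$. A bridge that goes below the axis must return through height $-1$, and it can be at that height only after $k$ steps modulo $k+1$. A framed bridge is at height $k$ after $k$ steps and also just before its last step. Therefore $\mathcal P^k_{n,m}:=\mathcal B^k_{n,m}(0)$ is the set of $m$-fans of $k$-Dyck paths. Let $S_{k+1}$ be the group of permutations of $\{0,1,\dots,k\}$, and let $s_\lambda$ denote a Schur polynomial.

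\begin{theorem} \label{thm:main}
For all $k,n,m\ge1$ and all $g$, the statistic $(\pk_0,\dots,\pk_{k-1},\dd)$ is symmetric on $\mathcal B^k_{n,m}(g)$, and its generating polynomial is Schur-positive. More precisely:
\begin{enumerate}
\item[(a)] The group $(S_{k+1})^{n-1}$ acts on $\mathcal B^k_{n,m}(g)$ so that, for $\sigma=(\sigma_1,\dots,\sigma_{n-1})$ and all $i,j$,
\[
\st_{\sigma_j(i),j}(\sigma F)=\st_{i,j}(F).
\]
\item[(b)] The polynomial $\sum_{F\in\mathcal B^k_{n,m}(g)}\prod_{i,j}q_{i,j}^{\st_{i,j}(F)}$ is a linear combination, with nonnegative integer coefficients, of products $\prod_{j=1}^{n-1}s_{\lambda^j}(q_{0,j},\dots,q_{k,j})$.
\item[(c)] The permutations in (a) are the only permutations of the statistics $\st_{i,j}$ that preserve their joint distribution on $\mathcal P^k_{n,m}$.
\end{enumerate}
\end{theorem}

Burstein's theorem is the case $m=1$, $g=0$, $\sigma_1=\dots=\sigma_{n-1}$ of (a). The case $m>1$ cannot be obtained by acting on each path separately (see Example \ref{ex:pairs}).

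We will record the valleys of a fan in an array, apply the Robinson--Schensted--Knuth (RSK) correspondence to this array from two opposite corners, and join the two outputs into one tableau. The tools are Stanley's transfer map \cite{Sta86} and Fomin's growth diagrams (see \cite{Kra}). Joining the two tableaux of a single RSK correspondence into a rectangle is a classical device, and is the case $R=u^Ud^D$ of Theorem \ref{thm:tableau} below.

Consider all paths with $U$ up-steps and $D$ down-steps. From now on, the \emph{point} $(x,y)$ is the vertex reached after $x$ up-steps and $y$ down-steps. For $1\le x\le U$ and $1\le y\le D$, the \emph{cell} $\cell xy$, in \emph{column} $x$ and \emph{row} $y$, has the four corners
\[
\text{left }(x-1,y-1),\qquad \text{top }(x,y-1),\qquad \text{bottom }(x-1,y),\qquad \text{right }(x,y).
\]
Order the cells by $\cell xy\le\cell{x'}{y'}$ if $x\le x'$ and $y\ge y'$. The cells above a path $P$ form the set
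\[
I(P)=\{\cell xy:\text{the $y$-th down-step of $P$ comes before its $x$-th up-step}\}.
\]
The map $P\mapsto I(P)$ is a bijection from paths to up-sets of cells. The minimal elements of $I(P)$ are the cells whose bottom corner is a valley of $P$.

\begin{definition} \label{def:array}
An \emph{array} $A$ assigns a nonnegative integer to each cell. The \emph{weight} of a set of cells is the sum of its entries. Let $\mathcal A_m$ be the set of arrays in which every chain has weight at most $m$.

Let $B$ be a path weakly below a path $T$. A valley of a path between $B$ and $T$ is \emph{inner} if it lies strictly below $T$. For a fan $F$ between $B$ and $T$, let $A_F(c)$ be the number of paths of $F$ with an inner valley at the bottom corner of $c$.
\end{definition}

In this section we need only $B=d^Du^U$ and $T=u^Ud^D$, for which all paths are allowed and all valleys are inner. The next lemma is Stanley's transfer map in the language of paths.

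\begin{lemma} \label{lem:transfer}
Let $S=I(B)\setminus I(T)$. The map $F\mapsto A_F$ is a bijection from the $m$-fans between $B$ and $T$ to the arrays in $\mathcal A_m$ that vanish outside $S$. For $c\in S$, the number of paths $P$ of $F$ with $c\in I(P)$ is the largest weight of a chain of cells $\le c$.
\end{lemma}

\begin{proof}
The paths $P$ between $B$ and $T$ correspond to the up-sets $I(P)\cap S$ of $S$, and the inner valleys of $P$ correspond to the minimal elements of $I(P)\cap S$. Thus fans correspond to weakly increasing functions $\phi:S\to\{0,\dots,m\}$, where $c\in I(P_s)$ if and only if $s\le\phi(c)$. The cell $c$ is minimal in $I(P_s)\cap S$ if and only if $\max_{c'<c}\phi(c')<s\le\phi(c)$, where $c'$ ranges over $S$ and an empty maximum is $0$. So
\[
\phi(c)=A_F(c)+\max_{c'<c}\phi(c').
\]
For any array vanishing outside $S$, this recursion has a unique solution, namely the largest weight of a chain of cells $\le c$. The solution is weakly increasing, and it is bounded by $m$ exactly when the array is in $\mathcal A_m$.
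\end{proof}

For partitions, write $\delta\prec\alpha$ if $\alpha_1\ge\delta_1\ge\alpha_2\ge\delta_2\ge\cdots$, that is, if $\alpha/\delta$ is a horizontal strip. The following is the standard local rule for RSK.

\begin{lemma} \label{lem:local}
Fix partitions $\alpha$ and $\beta$. The formulas
\begin{equation} \label{eq:local}
\gamma_1=\max(\alpha_1,\beta_1)+a,\qquad
\gamma_{i+1}=\max(\alpha_{i+1},\beta_{i+1})+\min(\alpha_i,\beta_i)-\delta_i\quad(i\ge1)
\end{equation}
give a bijection from the pairs $(\delta,a)$ with $\delta\prec\alpha,\beta$ and $a\in\mathbb Z_{\ge0}$ to the partitions $\gamma\succ\alpha,\beta$. It satisfies $|\gamma|=|\alpha|+|\beta|-|\delta|+a$.
\end{lemma}

\begin{proof}
The conditions on $\delta_i$ and on $\gamma_{i+1}$ are the same: each must be at least $\max(\alpha_{i+1},\beta_{i+1})$ and at most $\min(\alpha_i,\beta_i)$. The second formula reflects this interval. The only condition on $\gamma_1$ is $\gamma_1\ge\max(\alpha_1,\beta_1)$. Adding all the formulas gives the last claim.
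\end{proof}

\begin{definition} \label{def:growth}
Given $A\in\mathcal A_m$, attach partitions $\lambda(p)$ and $\mu(p)$ to each point $p=(x,y)$ as follows.
\begin{itemize}
\item Put $\lambda(p)=\emptyset$ if $x=0$ or $y=D$. Visit the cells $c$ in increasing order. Let $\alpha,\beta,\delta$ be the values of $\lambda$ at the left, right and bottom corners of $c$, let $a=A(c)$, and give the top corner the value $\gamma$ from \eqref{eq:local}.
\item Put $\mu(p)=\emptyset$ if $x=U$ or $y=0$. Visit the cells in decreasing order, and use the same rule with top and bottom exchanged.
\end{itemize}
\end{definition}

By induction, $\lambda$ grows by a horizontal strip from the lower end of any edge to its upper end, and $\mu$ grows by a horizontal strip in the opposite direction. So the rule always applies. It also follows that $\lambda(x,y)$ has at most $D-y$ parts and that $\mu(x,y)$ has at most $y$ parts. We may therefore store $\lambda=\lambda(p)$ and $\mu=\mu(p)$ in a single vector of length $D$,
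\begin{equation} \label{eq:nu}
\nu(p)=(m-\mu_y,\dots,m-\mu_1,\ \lambda_1,\dots,\lambda_{D-y}).
\end{equation}
Define the quadrants below and above $p=(x,y)$ by
\[
Q^-(p)=\{\cell{x'}{y'}:x'\le x,\ y'>y\},\qquad Q^+(p)=\{\cell{x'}{y'}:x'>x,\ y'\le y\}.
\]

\begin{lemma} \label{lem:quadrant}
The weight of $Q^-(p)$ is $|\lambda(p)|$, and the largest weight of a chain in $Q^-(p)$ is $\lambda_1(p)$. The same holds for $Q^+(p)$ and $\mu(p)$.
\end{lemma}

\begin{proof}
If $x=0$ or $y=D$, then $Q^-(p)$ is empty. Otherwise $p$ is the top corner of a cell $c$. Then $Q^-(p)$ consists of its greatest element $c$ and the lower quadrants of the left and right corners of $c$. These two quadrants intersect in the lower quadrant of the bottom corner. Both claims follow by induction from Lemma \ref{lem:local}. The argument for $\mu$ is the same.
\end{proof}

Now choose any \emph{reference path} $R$, with points $R_0,\dots,R_N$, where $N=U+D$. For $1\le t\le N$, put
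\[
w_t(A)=\begin{cases}
\text{the weight of column $x$},&\text{if step $t$ of $R$ is its $x$-th up-step},\\
m-\text{the weight of row $y$},&\text{if step $t$ of $R$ is its $y$-th down-step}.
\end{cases}
\]
Suppose that $A=A_F$ and all valleys are inner. Then in the first case $w_t$ counts the paths of $F$ whose $x$-th up-step starts at a valley. In the second case it counts those whose $y$-th down-step does not end at a valley.

We identify a semistandard tableau with entries at most $N$ with the sequence $\nu^0\prec\dots\prec\nu^N$ in which $\nu^t$ is the shape filled by the entries at most $t$.

\begin{theorem} \label{thm:tableau}
For every reference path $R$, the map $A\mapsto(\nu(R_0),\dots,\nu(R_N))$ is a bijection from $\mathcal A_m$ to the semistandard tableaux of shape $(m^D)$ with entries at most $N$. The tableau of $A$ has $w_t(A)$ entries equal to $t$.
\end{theorem}

\begin{proof}
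Clearly $\nu(0,0)=\emptyset$ and $\nu(U,D)=(m^D)$. Consider a step from $p$ to $\bar p=(x,y)$. Write $\lambda,\mu,\nu$ for the values at $p$ and $\bar\lambda,\bar\mu,\bar\nu$ for those at $\bar p$.

Suppose that $p=(x-1,y)$. Every cell of $Q^-(\bar p)$ is smaller than every cell of $Q^+(p)$, so a chain in the first and a chain in the second together form a chain. By Lemma \ref{lem:quadrant}, $\bar\lambda_1+\mu_1\le m$. Since $\lambda\prec\bar\lambda$ and $\bar\mu\prec\mu$, we get
\[
m-\bar\mu_y\ge m-\mu_y\ge\dots\ge m-\bar\mu_1\ge m-\mu_1\ge\bar\lambda_1\ge\lambda_1\ge\bar\lambda_2\ge\dots\ge0.
\]
Suppose instead that $p=(x,y-1)$. Every cell of $Q^-(p)$ is smaller than every cell of $Q^+(\bar p)$, so $\lambda_1+\bar\mu_1\le m$. Since $\bar\lambda\prec\lambda$ and $\mu\prec\bar\mu$, we get
\[
m-\bar\mu_y\ge m-\mu_{y-1}\ge\dots\ge m-\mu_1\ge m-\bar\mu_1\ge\lambda_1\ge\bar\lambda_1\ge\lambda_2\ge\dots\ge0.
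\]
In both cases $\nu$ and $\bar\nu$ are partitions with $\nu\prec\bar\nu$. Thus the image of $A$ is a tableau of shape $(m^D)$.

We have $|\nu(x,y)|=my+|\lambda(x,y)|-|\mu(x,y)|$. Along the $x$-th up-step, each cell of column $x$ either enters $Q^-$ or leaves $Q^+$. Along the $y$-th down-step, each cell of row $y$ either leaves $Q^-$ or enters $Q^+$. By Lemma \ref{lem:quadrant}, $|\nu(R_t)|-|\nu(R_{t-1})|=w_t(A)$.

The tableau determines $\lambda$ and $\mu$ along $R$. A peak of $R$ is the top corner of a cell $c$ whose left and right corners are also on $R$. By Lemma \ref{lem:local}, we recover $A(c)$ and the value of $\lambda$ at the bottom corner of $c$. Turning this peak into a valley and repeating, we recover $A$ on all cells below $R$. In the same way, $\mu$ gives $A$ on all cells above $R$. So the map is injective.

Finally, the two sets have the same size. By Lemma \ref{lem:transfer}, $|\mathcal A_m|$ is the number of $m$-fans. Listing the positions of the down-steps of $P_s$ in the $s$-th column identifies the $m$-fans with the tableaux in the statement.
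\end{proof}

We will use two classical facts. First, the symmetric group on an interval of integers acts on the semistandard tableaux of any skew shape with entries in that interval, in such a way that $\sigma$ turns a tableau with $w_t$ entries $t$ into one with $w_t$ entries $\sigma(t)$. This is the action of Lascoux and Sch\"utzenberger \cite{LS}. Second, skew Schur polynomials and products of Schur polynomials are Schur-positive \cite[Chapter 7]{EC2}.

\begin{corollary} \label{cor:blocks}
Cut $R$ into consecutive segments at points $p_0=(0,0),p_1,\dots,p_r=(U,D)$, and let $X_j\subseteq\{1,\dots,N\}$ be the set of steps of the $j$-th segment. The group of permutations preserving every $X_j$ acts on $\mathcal A_m$ so that $w_{\sigma(t)}(\sigma A)=w_t(A)$ and all $\lambda(p_j)$ and $\mu(p_j)$ are invariant. Moreover, for any partitions $\emptyset=\nu^0\subseteq\dots\subseteq\nu^r=(m^D)$,
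\begin{equation} \label{eq:skew}
\sum_{A:\ \nu(p_j)=\nu^j\text{ for all }j}\ \prod_{t=1}^N\xi_t^{w_t(A)}=\prod_{j=1}^r s_{\nu^j/\nu^{j-1}}(\xi_t:t\in X_j).
\end{equation}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:tableau}, the arrays in the sum correspond to $r$-tuples of tableaux, the $j$-th of shape $\nu^j/\nu^{j-1}$ with entries in $X_j$. This gives \eqref{eq:skew}. Apply the Lascoux--Sch\"utzenberger action to each of these tableaux. It preserves $\nu(p_j)$, which determines $\lambda(p_j)$ and $\mu(p_j)$.
\end{proof}

Part (c) of Theorem \ref{thm:main} requires one more observation.

\begin{lemma} \label{lem:sharp}
Let $X_1,\dots,X_r$ be disjoint finite sets, each of size at least $2$. Let $\mathcal M$ be the family of $r$-subsets $Z$ of their union with $|Z\cap(X_1\cup\dots\cup X_j)|\le j$ for all $j$. Then the number of members of $\mathcal M$ containing a given element of $X_j$ is positive, depends only on $j$, and strictly increases with $j$.
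\end{lemma}

\begin{proof}
The family is invariant under permutations of each $X_j$. It contains every \emph{transversal}, that is, every set with one element in each $X_j$. Let $t\in X_j$ and $t'\in X_{j+1}$. Replacing $t$ by $t'$ is an injection from the members containing $t$ but not $t'$ to the members containing $t'$ but not $t$. A transversal containing $t'$ but not $t$ exists and is not in the image.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replace each path $P=u^kWd$ of $F$ by $W$, and let $A$ be the array of the resulting fan. By Lemma \ref{lem:transfer}, this identifies the fans of framed bridges with $\mathcal A_m$, where $U=k(n-1)$ and $D=n-1$. Take $R=(du^k)^{n-1}$ and cut it at the points $p_j=(kj,j)$.

The $j$-th down-step of $P$ is followed by a down-step if and only if the $j$-th down-step of $W$ does not end at a valley of $W$. The $(kj+i)$-th up-step of $P$ is followed by a down-step if and only if the $(k(j-1)+i+1)$-th up-step of $W$ starts at a valley of $W$. So the numbers $w_t(A)$ along the $j$-th segment of $R$ are, in order,
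\[
\st_{k,j}(F),\ \st_{0,j}(F),\ \dots,\ \st_{k-1,j}(F).
\]
Next, $\ngt_j(P)=1$ if and only if more than $j$ of the first $(k+1)j$ steps of $W$ are down-steps. This means that $I(W)$ contains $\cell{kj}{j+1}$, the greatest cell of $Q^-(p_j)$. Lemmas \ref{lem:transfer} and \ref{lem:quadrant} give
\begin{equation} \label{eq:neg}
\ngt_j(F)=\lambda_1(p_j)=\nu_{j+1}(p_j).
\end{equation}
Corollary \ref{cor:blocks} now proves (a). It also shows that the polynomial in (b) equals
\begin{equation} \label{eq:expansion}
\sum\ \prod_{j=1}^{n-1}s_{\nu^j/\nu^{j-1}}(q_{0,j},\dots,q_{k,j}),
\end{equation}
summed over all $\emptyset=\nu^0\subseteq\dots\subseteq\nu^{n-1}=(m^{n-1})$ with $\nu^j_{j+1}=g_j$ for $1\le j\le n-2$. This proves (b). The first sentence of the theorem follows from \eqref{eq:totals} on setting $q_{i,j}=q_i$.

For (c), first let $m=1$. The tableau is then a single column, that is, an $(n-1)$-element set of steps of $R$, and the statistics $\st_{i,j}$ form its indicator vector. By \eqref{eq:neg}, the $k$-Dyck paths correspond to the family $\mathcal M$ of Lemma \ref{lem:sharp} with $r=n-1$. For general $m$, if every $\st_{i,j}(F)$ is $0$ or $m$, then all paths of $F$ have the same statistics. So the vectors with entries in $\{0,m\}$ that occur on $\mathcal P^k_{n,m}$ are exactly $m$ times the indicator vectors of members of $\mathcal M$. A permutation preserving the distribution must therefore preserve $\mathcal M$. By Lemma \ref{lem:sharp}, it preserves each $X_j$.
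\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.45]
\begin{scope}
\draw[help lines] (0,-1) grid (9,4); \draw (0,0)--(9,0);
\draw[line width=2.6pt,gray!60] (0,0)--(4,4)--(5,2)--(7,4)--(9,0);
\draw[thick] (0,0)--(2,2)--(3,0)--(4,1)--(5,-1)--(8,2)--(9,0);
\node at (11.5,1.5) {$\begin{array}{|c|c|}\hline 2&4\\ \hline 3&5\\ \hline\end{array}$};
\end{scope}
\draw[thick,->] (14,1.5)--(16,1.5) node[midway,above] {$\sigma$};
\begin{scope}[xshift=17cm]
\draw[help lines] (0,-1) grid (9,4); \draw (0,0)--(9,0);
\draw[line width=2.6pt,gray!60] (0,0)--(4,4)--(5,2)--(6,3)--(7,1)--(8,2)--(9,0);
\draw[thick] (0,0)--(3,3)--(5,-1)--(8,2)--(9,0);
\node at (11.5,1.5) {$\begin{array}{|c|c|}\hline 1&5\\ \hline 3&6\\ \hline\end{array}$};
\end{scope}
\end{tikzpicture}
\caption{The fans $F$ and $\sigma F$ of Example \ref{ex:action}, with their tableaux. Both have $\ngt_1=1$.}
\label{fig:action}
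\end{figure}

\begin{example} \label{ex:action}
Let $k=m=2$, $n=3$ and $F=(uu\,duduuu\,d,\ uu\,uuduud\,d)$, as in Figure \ref{fig:action}. The array has a $1$ in the cells $\cell11$, $\cell22$, $\cell31$ and zeros elsewhere. Along $R=duuduu$ we find
\[
\begin{array}{c|ccccccc}
p&(0,0)&(0,1)&(1,1)&(2,1)&(2,2)&(3,2)&(4,2)\\ \hline
\lambda&\emptyset&\emptyset&\emptyset&1&\emptyset&\emptyset&\emptyset\\
\mu&\emptyset&2&1&1&1&\emptyset&\emptyset\\
\nu&\emptyset&\emptyset&1&11&21&22&22
\end{array}
\]
The entries $1,\dots,6$ of the tableau are counted by $\st_{2,1},\st_{0,1},\st_{1,1},\st_{2,2},\st_{0,2},\st_{1,2}$. With $\sigma_1=(0\ 2)$ and $\sigma_2=(1\ 2)$, the tableau columns $\{2,3\}$ and $\{4,5\}$ become $\{1,3\}$ and $\{5,6\}$. Running the local rule backwards gives the cells $\cell22$, $\cell31$, $\cell42$, and so $\sigma F=(uu\,udduuu\,d,\ uu\,uududu\,d)$.
\end{example}

\begin{example} \label{ex:pairs}
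By \eqref{eq:expansion}, the generating polynomial of $(\pk_0,\pk_1,\dd)$ on the $66$ fans in $\mathcal P^2_{3,2}$ is
\[
s_{22}+s_1s_{21}+s_2s_2=s_4+2s_{31}+3s_{22}+s_{211}.
\]
Thus the values $(2,1,1)$ and $(1,2,1)$ are each taken by nine fans. Three of the first nine contain a path with value $(2,0,0)$, while only one of the second nine contains a path with value $(0,2,0)$. So no bijection between these two sets exchanges $\pk_0$ and $\pk_1$ path by path.
\end{example}

The action preserves the whole partitions $\lambda(p_j)$ and $\mu(p_j)$, and this gives further invariants. Here is one that is easy to see on the paths.

\begin{corollary} \label{cor:levels}
The statistic $(\pk_0,\dots,\pk_{k-1},\dd)$ is symmetric on the fans in $\mathcal P^k_{n,m}$ with any given value of $\sum\lfloor h/k\rfloor$, where $h$ runs over the heights of all valleys of all $m$ paths.
\end{corollary}

\begin{proof}
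A valley recorded in the cell $\cell xy$ has height $h=k+x-1-ky\ge0$ in the framed path. The cell lies in $Q^+(p_j)$ exactly when $y\le j<\lceil x/k\rceil$, which holds for $\lfloor h/k\rfloor$ values of $j$. So the sum equals the invariant $\sum_j|\mu(p_j)|$.
\end{proof}

We close this section by computing the distribution on fans of $k$-Dyck paths.

\begin{corollary} \label{cor:det}
For all $k,n,m\ge1$,
\[
\sum_{F\in\mathcal P^k_{n,m}}q_0^{\pk_0(F)}\cdots q_{k-1}^{\pk_{k-1}(F)}q_k^{\dd(F)}
=\det\left(\frac{b+1}{n+a}\,[z^{n-1+a-b}]\prod_{i=0}^k(1+q_iz)^{n+a}\right)_{0\le a,b\le m-1}.
\]
\end{corollary}

For $m=1$, the coefficient of $\prod_iq_i^{r_i}$ with $\sum_ir_i=n-1$ is $\frac1n\prod_i\binom n{r_i}$, as in \cite{Bur}. The transfer matrix used below is of the kind used for multivariate Fuss--Narayana polynomials in \cite{PSZ}.

\begin{proof}
The left side is \eqref{eq:expansion} with $q_{i,j}=q_i$, summed over the chains with $\nu^j\subseteq(m^j)$. Encode such a $\nu^j$ by
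\[
H_j=\{\,j+a-1-(\nu^j)'_a:1\le a\le m\,\},
\]
where the prime denotes conjugation. This is a bijection onto the $m$-subsets of $\{0,\dots,j+m-1\}$, and $H_0=H_{n-1}=\{0,\dots,m-1\}$.

Let $M=(e_{a+1-b})_{a,b\ge0}$, where $e_l$ is the elementary symmetric polynomial in $q_0,\dots,q_k$. By the dual Jacobi--Trudi identity $s_{\alpha/\beta}=\det(e_{\alpha'_a-\beta'_b-a+b})$ \cite[Corollary 7.16.2]{EC2}, the minor of $M$ with rows $H_{j-1}$ and columns $H_j$ is $s_{\nu^j/\nu^{j-1}}$, which is zero unless $\nu^{j-1}\subseteq\nu^j$. A minor with rows $H_{j-1}$ and a column index above $j+m-1$ also vanishes. By the Cauchy--Binet formula, our sum is the leading $m\times m$ minor of $M^{n-1}$.

We have $(M^a)_{0,a}=1$ and $(M^a)_{0,b}=0$ for $b>a$. Multiplying on the left by the unitriangular matrix $((M^a)_{0,b})_{0\le a,b<m}$ therefore turns this minor into $\det((M^{n-1+a})_{0,b})_{0\le a,b<m}$.

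It remains to find $(M^l)_{0,b}$. This is the total weight of the nonnegative walks from $0$ to $b$ with $l$ steps, where a step of size $1-i$ has weight $e_i$. Putting a step $+1$ in front gives the sequences of $l+1$ integers at most $1$ with sum $b+1$ and all partial sums positive. By the cycle lemma \cite{DM}, any sequence of integers at most $1$ with sum $b+1$ has exactly $b+1$ cyclic shifts with all partial sums positive. Hence
\[
(M^l)_{0,b}=\frac{b+1}{l+1}\,[z^{l-b}]\prod_{i=0}^k(1+q_iz)^{l+1}.\qedhere
\]
\end{proof}

\section{Extensions and generalizations} \label{sec:ext}

\subsection{Bridges with level steps} \label{subsec:level}

In this subsection we consider single paths and also allow level steps $(a,0)$, in $c_a\ge0$ colors for each $a\ge1$. Put $c(t)=\sum_ac_at^a$. Then $L=c(t)/(1-c(t))$ counts nonempty words of level steps by length. Deleting all level steps of a path leaves its \emph{skeleton}.

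Following \cite{Bur}, a \emph{weak peak} is a vertex between an up-step and a down-step or level step, or the initial vertex if the first step is level. A \emph{weak double descent} is a vertex between a down-step or level step and a down-step. The statistic $\wpk_i$ counts the non-rightmost weak peaks at height $i$ modulo $k$, and $\wdd$ counts the weak double descents.

For unrestricted bridges, only the conventions at the two ends need to change. We read the bridge as if a down-step came just before it, and we keep the rightmost weak peak. So $\overline{\wpk}_i$ counts all weak peaks at height $i$ modulo $k$ other than the initial vertex, and $\overline{\wdd}$ counts all down-steps not immediately preceded by an up-step.

\begin{theorem} \label{thm:level}
Fix the length and the down-size $n\ge1$.
\begin{enumerate}
\item[(a)] For every $g$, the statistic $(\wpk_0,\dots,\wpk_{k-1},\wdd)$ is symmetric on the paths whose skeleton is in $\mathcal B^k_{n,1}(g)$.
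\item[(b)] The statistic $(\overline{\wpk}_0,\dots,\overline{\wpk}_{k-1},\overline{\wdd})$ is symmetric on all bridges. With $t$ marking length, its generating function in down-size $n$ is
\[
t^{(k+1)n}(1+L)^{n+1}\,[z^n]\prod_{i=0}^k\bigl(1+(L+z)q_i\bigr)^n.
\]
\end{enumerate}
\end{theorem}

The case $g=0$ of (a) gives \cite[Theorem 3.1]{Bur}. Part (b) answers, for bridges, the question that ends that paper.

\begin{proof}
We start with (b). A skeleton is determined by the set of its up-steps that end at peaks and the set of its down-steps that start at peaks. These can be any subsets of $\{1,\dots,kn\}$ and $\{1,\dots,n\}$ of equal size. So the barred statistic of a skeleton is a vector $(r_0,\dots,r_k)$ with sum $n$, and each such vector occurs $\prod_i\binom n{r_i}$ times.

Now insert a word of level steps at each vertex. At the $n+1$ vertices that do not end an up-step, this changes no statistic. For $i<k$, there are $n-r_i$ vertices at height $i$ modulo $k$ that end an up-step and are not peaks, and a nonempty word there creates a weak peak. At each of the $n-r_k$ peaks, a nonempty word keeps the weak peak and creates a weak double descent. The skeleton therefore contributes
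\begin{equation} \label{eq:insert}
t^{(k+1)n}(1+L)^{n+1}\prod_{i=0}^kq_i^{r_i}(1+Lq_i)^{n-r_i},
\end{equation}
and summing gives (b).

For (a), take a framed skeleton with $(\pk_0,\dots,\pk_{k-1},\dd)=(r_0,\dots,r_k)$. The initial vertex now behaves as the end of a zeroth up-step, while the end of the last up-step is always the rightmost weak peak. The up-steps numbered $0,\dots,kn-1$ include $n$ in each class, and there are again $n-r_k$ peaks. So the contribution is \eqref{eq:insert} divided by $1+L$, and (a) follows from Theorem \ref{thm:main}.
\end{proof}

\subsection{Paths between two boundaries} \label{subsec:regions}

We return to the steps $u$ and $d$. Let $B$ be a path weakly below a path $T$, with a common endpoint at any height. For a fan $F$ between them, let $v_i(F)$ be the number of inner valleys at height $i$ modulo $k$. The $k$-Dyck paths are the paths between $B=(u^kd)^n$ and $T=u^{kn}d^n$. In that case $v_i=\pk_i$, because a peak and the next valley have the same height modulo $k$, and $\dd=m(n-1)-\sum_iv_i$.

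The common vertices of $B$ and $T$ cut the pair into shared steps and \emph{lenses}, a lens being a pair of distinct subpaths that meet only at their two ends. Call a lens \emph{balanced} if its two ends, the peaks of its lower subpath and the valleys of its upper subpath all have the same height.

\begin{theorem} \label{thm:regions}
For any $k,m\ge1$ and any such $B$ and $T$, the following are equivalent.
\begin{enumerate}
\item[(1)] For some constant $C$, the statistic $(v_0,\dots,v_{k-1},\,C-\sum_{i<k}v_i)$ is symmetric on the $m$-fans between $B$ and $T$.
\item[(2)] Every lens is balanced.
\end{enumerate}
In this case $C$ is $m$ times the total down-size of the lenses, and the generating polynomial is Schur-positive.
\end{theorem}

In particular, the answer does not depend on $m$. The new content is for $k\ge2$. For $k=1$, condition (1) says that a polynomial in one variable is palindromic, and the corner condition is familiar from non-nesting rook polynomials \cite{AJ} and from Gorenstein ladder determinantal rings \cite{Con}. The passage from matchings to antichains in the proof below also appears in \cite[Theorem 3.3]{AJ}.

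\begin{proof}
Assume (2). The generating polynomial is a product over the lenses, and a vertical shift only permutes $v_0,\dots,v_{k-1}$. So we may assume that $B$ and $T$ form one balanced lens from the point $(0,0)$ to the point $(kn,n)$. The complement of $S=I(B)\setminus I(T)$ is the union of the quadrants $Q^-(p)$ at the peaks of $B$ and the quadrants $Q^+(p)$ at the valleys of $T$. By Lemmas \ref{lem:transfer} and \ref{lem:quadrant}, our fans correspond to the arrays in $\mathcal A_m$ with $\lambda=\emptyset$ at those peaks and $\mu=\emptyset$ at those valleys. All these points have the form $p_j=(kj,j)$.

Apply Corollary \ref{cor:blocks} to $R=(du^k)^n$, cut at the points $p_j$. In each segment, give the steps the variables $q_k,q_0,\dots,q_{k-1}$ in this order. Then $q_i$ has exponent $v_i$ for $i<k$, and $q_k$ has exponent $mn-\sum_{i<k}v_i$. The generating polynomial is a sum of products \eqref{eq:skew}, so it is symmetric and Schur-positive.

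Now assume (1), and put $v_k=C-\sum_{i<k}v_i$. We may assume $S\ne\emptyset$. Let $f(r)$ be the number of fans with $(v_0,\dots,v_k)=r$, and let $\epsilon_0,\dots,\epsilon_k$ be the unit vectors. Say that column $x$ and its cells have \emph{class} $i$ if $x-1\equiv i\pmod k$. Thus, for $i<k$, $v_i$ is the total weight of the cells of class $i$.

A \emph{matching} is a set of cells of $S$ in distinct rows and distinct columns. Every antichain of $S$ is a matching. Conversely, every matching can be \emph{sorted} into an antichain of $S$ with the same rows and columns. Indeed, $S$ contains every cell that lies between two of its cells, so a pair $\cell xy<\cell{x'}{y'}$ can be replaced by $\cell x{y'}$ and $\cell{x'}y$. This increases $\sum xy$, so the process ends. Note also that the sum of the indicator functions of any $m$ antichains of $S$ is the array of a fan, by Lemma \ref{lem:transfer}.

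\emph{Step 1: the extreme values.} Let $\rho$ be the largest size of a matching. The largest value of $\sum_{i<k}v_i$ is $m\rho$. The smallest value of $v_k$ equals that of $v_0$, which is $0$. Hence $C=m\rho$. Only the zero array has value $C\epsilon_k$, so $f(C\epsilon_i)=1$ for all $i$. It follows that for each $i<k$ there is exactly one antichain $K_i\subseteq S$ consisting of $\rho$ cells of class $i$.

Call a row or column \emph{active} if it meets $S$. We claim that $K_i$ meets every active row and every active column of class $i$. Otherwise, take $c\in S$ in such a row or column missed by $K_i$. By maximality of $\rho$, the cell $c$ shares its column or its row with exactly one $c'\in K_i$. Replacing $c'$ by $c$ and sorting gives a second antichain of $\rho$ cells of class $i$, a contradiction.

We can therefore list the active rows as $y_1<\dots<y_\rho$ and the active columns of class $i$ as $x_{i,1}<\dots<x_{i,\rho}$, and then $K_i=\{\cell{x_{i,j}}{y_j}:1\le j\le\rho\}$. Define the reflexive relation
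\[
E_i=\{(j,l):\cell{x_{i,l}}{y_j}\in S\}.
\]
Counting the arrays of total weight $1$ gives $|E_i|=f((C-1)\epsilon_k+\epsilon_i)$. By symmetry,
\begin{equation} \label{eq:second}
f((C-1)\epsilon_a+\epsilon_b)=|E_i|\qquad\text{for all $a\ne b$ and all $i<k$.}
\end{equation}

\emph{Step 2: each $E_i$ is transitive.} Let $(j,l)$ be in the transitive closure of $E_i$. Choose distinct indices $j=j_0,j_1,\dots,j_s=l$, with $s\ge0$, such that each $(j_t,j_{t+1})$ is in $E_i$. Remove from $K_i$ its cells in the rows $y_{j_0},\dots,y_{j_s}$, and add the cells $\cell{x_{i,j_{t+1}}}{y_{j_t}}$ for $0\le t<s$. The result is a matching that uses the rows and columns of $K_i$ except for row $y_l$ and column $x_{i,j}$. Sort it and add $m-1$ copies of $K_i$. We obtain an array with value $(C-1)\epsilon_i+\epsilon_k$ whose row and column weights determine $(j,l)$. By \eqref{eq:second}, the closure has at most $|E_i|$ elements, so it equals $E_i$.

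\emph{Step 3: the relations $E_i$ coincide.} Let $i,i'<k$ be distinct and let $(j,l)\in E_i\cup E_{i'}$. If $(j,l)\in E_{i'}$, replace the cell of $K_i$ in row $y_j$ by $\cell{x_{i',l}}{y_j}$. Otherwise $j\ne l$ and $(j,l)\in E_i$, and we replace the cells of $K_i$ in rows $y_j$ and $y_l$ by $\cell{x_{i,l}}{y_j}$ and $\cell{x_{i',l}}{y_l}$. In both cases we get a matching that has lost column $x_{i,j}$ and gained column $x_{i',l}$. Sort it and add $m-1$ copies of $K_i$. We obtain an array with value $(C-1)\epsilon_i+\epsilon_{i'}$ whose column weights determine $(j,l)$. By \eqref{eq:second}, $|E_i\cup E_{i'}|\le|E_i|=|E_{i'}|$, so $E_i=E_{i'}$.

\emph{Step 4: the shape of a lens.} Different lenses occupy disjoint intervals of rows and of columns, and all rows and columns of a lens are active. Because of the matchings $K_i$, a lens with $n$ rows has $n$ columns of each class. So its two ends have the same height. Renumber its rows and columns starting from $1$. Steps 2 and 3 give a reflexive and transitive relation $E$ on $\{1,\dots,n\}$ such that, for $1\le x\le kn$ and $1\le y\le n$,
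\begin{equation} \label{eq:preorder}
\cell xy\in S\iff(y,\lceil x/k\rceil)\in E.
\end{equation}

Let the point $(x,y)$ be a peak of the lower subpath. Then $\cell x{y+1}\notin I(B)$, while $\cell xy$ and $\cell{x+1}{y+1}$ are in $I(B)$. The peak is strictly below $T$, so $\cell{x+1}y\notin I(T)$. Hence the two smaller cells $\cell xy$ and $\cell{x+1}{y+1}$ are in $S$. Thus row $y+1$ of $S$ meets column $x+1$ but not column $x$, and \eqref{eq:preorder} forces $x=kl$ for some $l$, with
\[
(y+1,l+1)\in E,\qquad(y+1,l)\notin E.
\]
By reflexivity $\cell xl\in S\subseteq I(B)$, so $l\le y$. If $l<y$, then $\cell x{l+1}$ lies between $\cell xy$ and $\cell xl$, so $(l+1,l)\in E$. Transitivity then gives $(y+1,l)\in E$, which is false. Hence $l=y$, and the peak $(ky,y)$ has the same height as the ends of the lens.

Finally, the half-turn $\cell xy\mapsto\cell{kn+1-x}{n+1-y}$ preserves the form of \eqref{eq:preorder} and turns the valleys of the upper subpath into peaks of the lower one. So these valleys have that height too, and the lens is balanced.
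\end{proof}

\begin{example} \label{ex:regions}
Require a bridge to be weakly above the axis at some prescribed multiples of $k+1$ steps, and weakly below it at some others. All lenses of the resulting region are balanced, so the symmetry holds for every $m$.

Unrestricted walks with $U,D\ge1$ form one lens, which is balanced only when $U=kD$. Ballot paths, which stay weakly above the axis and end at a height $h\ge1$, form one lens from height $k$ to height $h$ if $D\ge1$. For them the full symmetry holds exactly when $h=k$. Partial symmetries for the other heights are given in \cite[Section 3.2]{Bur}.
\end{example}

\subsection{Paths of rational slope} \label{subsec:rational}

Theorem \ref{thm:tableau} and Corollary \ref{cor:blocks} do not depend on the sizes of the steps. Let $a\le b$ be coprime positive integers, and take $u=(1,a)$ and $d=(1,-b)$. An \emph{$(a,b)$-Dyck path} of size $n\ge1$ has $bn$ up-steps and $an$ down-steps, and never goes below the axis. For $0\le i<b$, let $\pk_i$ count its non-rightmost peaks at height $i$ modulo $b$. For $0\le h<a$, let $\dd_h$ count its double descents at height $h$ modulo $a$. Divide these $a+b$ statistics into the sets
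\[
\mathcal C_h=\{\dd_h\}\cup\{\pk_i:0\le i<b,\ i\equiv h\!\!\pmod a\},\qquad 0\le h<a.
\]
For $a=1$ there is a single set, consisting of Burstein's statistics.

\begin{theorem} \label{thm:rational}
Fix $m\ge1$. A permutation of the $a+b$ statistics preserves their joint distribution on the $m$-fans of $(a,b)$-Dyck paths of every size if and only if it maps each $\mathcal C_h$ to itself.
\end{theorem}

\begin{proof}
Let $R$ be the lowest $(a,b)$-Dyck path of size $n$, which steps down whenever its height is at least $b$. Its heights lie in $\{0,\dots,a+b-1\}$, and each step adds $a$ modulo $a+b$. So in each period of $a+b$ steps, one up-step starts at each of the heights $0,\dots,b-1$, and one down-step ends at each of the heights $0,\dots,a-1$. Since $a\le b$, the path $R$ has no double descents.

Cut $R$ at its peaks. The first segment consists of up-steps, and the last is a single down-step. Each of the $an-1$ middle segments consists of a down-step ending at some height $h$, followed by up-steps starting at the heights $h,h+a,h+2a,\dots$ that are less than $b$. The fans of $(a,b)$-Dyck paths correspond to the arrays in $\mathcal A_m$ with $\lambda=\emptyset$ at all peaks of $R$. This set is preserved by the action in Corollary \ref{cor:blocks}. On it, $w_t=0$ in the first segment and $w_t=m$ in the last.

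The $x$-th up-step of any path starts at height $a(x-1)$ modulo $b$, and the $y$-th down-step ends at height $-by$ modulo $a$. Also, a peak and the next valley have the same height modulo $b$. So $\pk_i$ is the sum of $w_t$ over the up-steps of middle segments that start at height $i$, and $\dd_h$ is the sum of $w_t$ over the down-steps of middle segments that end at height $h$. Each middle segment thus supplies one summand to each statistic of one set $\mathcal C_h$, and nothing else. By Corollary \ref{cor:blocks}, every permutation preserving the sets $\mathcal C_h$ preserves the distribution.

For the converse, let $a\ge2$ and take $n=1$. The middle segments have $h=1,\dots,a-1$ in some order. The statistics in $\mathcal C_0$ vanish identically, and each of the others is a single $w_t$. As in the proof of Theorem \ref{thm:main}(c), the vectors with entries in $\{0,m\}$ that occur are $m$ times the indicator vectors of the family $\mathcal M$ of Lemma \ref{lem:sharp}, now with $r=a-1$. By that lemma, the number of such vectors in which a given statistic is nonzero determines the set $\mathcal C_h$ containing it. A permutation preserving the distribution must preserve this number.
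\end{proof}

\bigskip

Two questions remain open here. We do not know a version of Theorem \ref{thm:level} for fans, where one must first decide how level steps of different paths may overlap. We also do not know the analogue of Theorem \ref{thm:regions} for $a\ge2$. In that case the rows fall into several classes as well as the columns, and Step~1 of the proof no longer applies.

\end{document}
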